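# The Boundary Conjecture for Freeze-Tag Fails in the High-Dimensional Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Freeze-Tag Problem (FTP), one awake robot at the center of a unit ball must wake $n$ sleeping robots, and every robot that has been woken may help. Alipour, Baghestani, Mirzaei and Sahraei (AAMAS'25) conjectured that the largest makespan for $n$ robots is attained with all of them on the boundary of the ball.

We disprove the general form of this conjecture. In $(\mathbb R^d,l_\infty)$, for all sufficiently large $d$ and $n=4^d$, every boundary instance is faster than the worst instance by a constant factor. The same holds for every norm close enough to $l_\infty$. No norm has a gap larger than an absolute constant factor.

The counterexample comes from a rigidity theorem. For fixed $k$ and $n=k^d$ robots in the cube, every worst instance has a robot near all but $O(d)$ points of the regular grid. The special case of the conjecture for the Euclidean disk remains open.

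## 1 Introduction

The Freeze-Tag Problem is due to Arkin et al. [4]. An instance consists of one awake robot and a set $P$ of $n$ sleeping robots, whose positions may coincide. Awake robots move at speed at most one, and they wake a sleeping robot by reaching it. The *makespan* $T(P)$ is the least time in which all robots can be woken. Computing it is NP-hard already in the Euclidean plane [1].

A schedule is described by a *wake-up tree* [4]. Its root is the initial robot and has one child, and every other node has at most two children. The schedule lasts as long as the longest path from the root. A binary tree with $n$ nodes has height at least $\lfloor\log n\rfloor$, where logarithms are to base 2. Hence

$$T(P)\ge g\lfloor \log n\rfloor\quad\text{if the sleeping robots are pairwise at least } g \text{ apart.}\tag{1}$$

Fix a norm $\eta$ on $\mathbb R^d$ and place the initial robot at the origin. Let $\gamma_n(\mathbb R^d,\eta)$ be the largest makespan of $n$ robots in the unit $\eta$-ball. Let $\beta_n(\mathbb R^d,\eta)$ be the largest makespan of $n$ robots on its boundary. In both cases robots may travel through the interior. The supremum of $\gamma_n$ over $n$ is the *wake-up ratio*.

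Previous work has mostly bounded this ratio in low dimensions. Bonichon et al. [6] proved that it equals 5 in $(\mathbb R^2,l_1)$. In $(\mathbb R^2,l_2)$, upper bounds of $5.42$, $4.63$ and $4.31$ appear in [3], [7] and [2]. Alipour et al. [3] gave the first bounds in $\mathbb R^3$, which were improved in [2] to $12$ for $l_1$ and $12.76$ for $l_2$.

Much less is known about which instances are the worst. Alipour et al. [3, Section 2] conjectured that the maximum for $n$ robots is attained on the boundary of the unit $\eta$-ball, that is,

$$\gamma_n(\mathbb R^d,\eta)=\beta_n(\mathbb R^d,\eta).$$

We call this the *boundary conjecture*. They state it separately for the Euclidean disk, and support it with experiments in $(\mathbb R^2,l_2)$, $(\mathbb R^3,l_1)$ and $(\mathbb R^3,l_2)$. It motivates their study of robots on a sphere.

## 2 Our Results

The boundary conjecture fails by a constant factor.

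**Theorem 1.** *There are constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, let $n=4^d$, and let $\eta$ be a norm with $\|x\|_\infty\le\|x\|_\eta\le(1+c)\|x\|_\infty$ for all $x$. Then*
$$\gamma_n(\mathbb R^d,\eta)\ge(1+c)\,\beta_n(\mathbb R^d,\eta).$$

The proof is in Section 4.1. The theorem covers $l_\infty$, and also $l_p$ for $p\ge \log d/\log(1+c)$. Thus smoothness and strict convexity do not rescue the conjecture. Our $c$ is very small and $d_0$ is very large, so the theorem does not decide the three low-dimensional cases tested in [3].

We derive Theorem 1 from a description of the worst instances in the cube. For an integer $k\ge2$, put $g=2/(k-1)$ and consider the grid $\{-1,-1+g,\dots,1\}^d$. Let $m_\sigma(P)$ be the number of grid points with no robot of $P$ within distance $\sigma g$.

**Theorem 2.** *For every integer $k\ge2$ and every $0<\sigma<1/2$ there are $c,C>0$ with the following property. For every $d$, every instance $P$ of $n=k^d$ robots in the unit $l_\infty$-ball satisfies, with $m=m_\sigma(P)$,*
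$$(1-2\sigma)\,g\Big(\log\frac{n}{m+1}-3\Big)\ \le\ T(P)\ \le\ g\log n-c\log\Big(1+\frac md\Big)+C .$$

This is proved in Section 3. By (1), the grid itself has makespan at least $g\lfloor\log n\rfloor$. For fixed $k$ and $n=k^d$, three consequences follow.

- We have $\gamma_n(\mathbb R^d,l_\infty)=g\log n+O(1)$.
- For each fixed $\sigma$, every worst instance has $m_\sigma=O(d)$.
- A sequence of instances has makespan $(1-o(1))\gamma_n$ as $d\to\infty$ if and only if $m_\sigma\le 2^{o(d)}$ for every fixed $\sigma$.

It also follows that the conjecture stays false if the boundary is replaced by a shell of any fixed thickness less than 1.

**Corollary 3.** *For every $\rho>0$ there are $k$ and $c>0$ such that the following holds for large $d$. Suppose that an instance $P$ of $n=k^d$ robots in the unit $l_\infty$-ball has no sleeping robot within distance $\rho$ of some point of that ball. Then $T(P)\le(1-c)\gamma_n(\mathbb R^d,l_\infty)$.*

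Two weaker forms of the conjecture are true. They are proved in Section 4.2. The first shows that a constant factor is the largest possible failure.

**Theorem 4.** *There is an absolute constant $C$ such that $\gamma_n(\mathbb R^d,\eta)\le C\beta_n(\mathbb R^d,\eta)$ for all $n$, $d$ and $\eta$. Moreover, $\gamma_n(\mathbb R^d,l_p)\le\beta_n(\mathbb R^{d+1},l_p)$ for all $n$, $d$ and $1\le p\le\infty$.*

We now outline the approach. For $k=4$, only a $2^{-d}$ fraction of the grid is interior, and deleting it lowers the bound (1) by just one step. A boundary instance, however, must put those robots somewhere else. This creates pairs of robots that are closer than the grid spacing.

Such pairs may be exponentially rare and far apart, so traveling directly between them can cost more than they save. We show that they can be reached along short routes that wake a new robot at every step. Each newly woken robot then starts a route of its own. The number of awake robots therefore grows at a strictly larger exponential rate than is possible on the grid.

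## 3 FTP in $(\mathbb R^d,l_\infty)$

Fix $k\ge2$ and an instance $P$ of $n=k^d$ robots. We rescale the cube to $[0,k-1]^d$, so that the grid becomes $\Gamma=\{0,\dots,k-1\}^d$. This divides all times by $g$. We may assume that $d$ is large in terms of $k$, since bounded $d$ is absorbed by the constant $C$.

A *cell* is one of the $(k-1)^d$ unit cubes with corners in $\Gamma$. We assign each robot to one cell containing it. Define

$$\Lambda=\Big(\frac k{k-1}\Big)^{d/(6k)},\qquad R=\Big\lceil\frac{\log n}{\log\Lambda}\Big\rceil,\qquad r=4R+2k+2 .$$

The number $\Lambda$ is exponential in $d$, while $R$ and $r$ depend only on $k$. Note that $(k-1)^d=n\Lambda^{-6k}$ and $n\le\Lambda^R$.

### 3.1 Four lemmas about the grid

Two robots are *$\delta$-close* if their distance is at most $1-\delta$. Let $\mu(\delta)$ be the maximum number of disjoint $\delta$-close pairs in $P$.

**Lemma 5.** *If $0<\delta\le1/(2k)$, then at most $2kd\,\mu(\delta)$ grid points have no robot within distance $k\delta$.*

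*Proof.* Remove a maximum family of disjoint $\delta$-close pairs. The remaining robots are pairwise more than $1-\delta$ apart. Give each remaining robot $x$ the label $(\lfloor x_i/(1-\delta)\rfloor)_{i\le d}$. The label lies in $\Gamma$, because $(k-1)/(1-\delta)<k$. Different robots get different labels, so exactly $2\mu(\delta)$ labels are unused.

Call $v\in\Gamma$ *safe* if no axis-parallel grid line through $v$ contains an unused label. At most $2kd\,\mu(\delta)$ points are unsafe.

Let $v$ be safe, let $x$ be the robot with label $v$, and fix a coordinate $i$. Consider the $k$ robots whose labels lie on the line through $v$ in direction $i$. They differ by less than $1-\delta$ in every other coordinate. Their $i$-th coordinates therefore differ by more than $1-\delta$, and these coordinates are ordered as the labels are. Hence

$$v_i(1-\delta)\le x_i\le k-1-(k-1-v_i)(1-\delta),$$

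which gives $|x_i-v_i|\le k\delta$. ∎

A *site* is a grid point or a cell. For a grid point $s$, let $N(s)$ be the set of grid points within distance 1 of $s$, including $s$. For a cell $s$, let $N(s)$ be its set of corners. For a set $A$ of sites, put $N(A)=\bigcup_{s\in A}N(s)$.

**Lemma 6.** *Every set $A$ of sites satisfies $|N(A)|\ge\frac12|A|^{1-1/k}n^{1/k}$.*

*Proof.* At least half of $A$ consists of sites of one kind. It is thus enough to prove the bound without the factor $\frac12$ for a nonempty set of one kind. We use the Brunn–Minkowski inequality [8]: nonempty finite unions of boxes $X,Y\subset\mathbb R^d$ satisfy
$$\operatorname{vol}(X+Y)^{1/d}\ge\operatorname{vol}(X)^{1/d}+\operatorname{vol}(Y)^{1/d}.$$

Suppose that $A\subseteq\Gamma$, and put $X=A+[0,1)^d$. Every point of $(1-\frac1k)X+\frac1k[0,k)^d$ lies in $[0,k)^d$ and is at distance less than 1 from a point of $X$. It therefore lies in $N(A)+[0,1)^d$. This gives

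$$|N(A)|^{1/d}\ge\Big(1-\frac1k\Big)|A|^{1/d}+1.\tag{2}$$

If $A$ consists of cells, identify each cell with its lowest corner and define $X$ in the same way. Then $N(A)+[0,1)^d=X+[0,1)^d$, so (2) holds again.

By the weighted inequality of arithmetic and geometric means, the right side of (2) is at least $|A|^{(1-1/k)/d}k^{1/k}$. ∎

A *walk* is a sequence of grid points in which consecutive points are at distance at most 1. A *path* is a walk without repeated points.

**Lemma 7.** *Let $A,A',Z\subseteq\Gamma$ satisfy $|A||A'|>2kn|Z|$. Then some walk with $2k$ points goes from $A$ to $A'$ and avoids $Z$.*

*Proof.* Fold $\mathbb Z_{2k}=\{0,\dots,2k-1\}$ onto $\{0,\dots,k-1\}$ by $\phi(x)=\min(x,2k-1-x)$. This map is two-to-one, and it sends cyclically consecutive residues to points at distance at most 1.

Choose $x,y\in\{0,\dots,2k-1\}^d$ independently and uniformly. Working coordinatewise and adding modulo $2k$, put
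$$v_t=\phi\big(x+\min(t,y)\big),\qquad 0\le t\le 2k-1.$$
This is a walk. Each $v_t$ is uniform on $\Gamma$, and the two endpoints are independent. The walk therefore goes from $A$ to $A'$ with probability $|A||A'|/n^2$. It meets $Z$ with probability at most $2k|Z|/n$, which is smaller. ∎

Next we show that deleting a set $V$ of grid points cuts off far fewer than $|V|$ sites. The proof removes a maximal poorly expanding set, a standard device in the study of networks with faults (see [5]).

**Lemma 8.** *Let $V\subseteq\Gamma$ with $|V|\le n\Lambda^{-5k}$. There are a set $U$ of at most $|V|/\Lambda$ sites and a set $W\subseteq\Gamma\setminus(V\cup U)$ with the following property. For all sites $s,s'\notin U$ and every $F\subseteq\Gamma$ with $|F|\le\Lambda/2$, there is a path in $W\setminus F$ from $N(s)$ to $N(s')$ with at most $r-2$ points.*

*Proof.* Put $\tau=n\Lambda^{-2k}$. By Lemma 6, every set $A$ of at most $2\tau$ sites has $|N(A)|\ge\frac14\Lambda^2|A|\ge2\Lambda|A|$.

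Choose a largest set $U$ of sites such that
$$|U|\le2\tau\quad\text{and}\quad|N(U)\setminus V|\le\Lambda|U|.$$
The empty set qualifies, so $U$ exists. We have $2\Lambda|U|\le|N(U)|\le|V|+\Lambda|U|$, and so $|U|\le|V|/\Lambda\le\tau$.

Let $W=\Gamma\setminus(V\cup N(U))$. This set is disjoint from $U$, and $|\Gamma\setminus W|\le2|V|$. If $A$ is a nonempty set of at most $\tau$ sites outside $U$, then the choice of $U$ gives $|N(U\cup A)\setminus V|>\Lambda(|U|+|A|)$. Hence

$$|N(A)\cap W|>\Lambda|A|.\tag{3}$$

Set $A_0=\{s\}$ and $A_{i+1}=(N(A_i)\cap W)\setminus F$. While $|A_i|\le\tau$, inequality (3) gives $|A_{i+1}|\ge\frac12\Lambda|A_i|\ge\sqrt\Lambda\,|A_i|$. Thus $|A_i|>\tau$ for some $1\le i\le2R$. Each point of this $A_i$ ends a walk with $i$ points in $W\setminus F$ that starts in $N(s)$. Construct a set $A'_{i'}$ from $s'$ in the same way.

The set $Z=(\Gamma\setminus W)\cup F$ has at most $3n\Lambda^{-5k}$ points, so $2kn|Z|\le\tau^2$. Lemma 7 joins $A_i$ to $A'_{i'}$ inside $W\setminus F$. Concatenating the three walks and erasing loops gives a path with at most $4R+2k=r-2$ points. ∎

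### 3.2 Class-Strategy

Our first strategy recruits robots in crowded regions and then sends them elsewhere, as in [3, 6]. It works in any norm and for any number $n$ of robots.

**Lemma 9.** *Suppose that all robots lie in a convex set of diameter at most $D$. Suppose that the $n$ initially sleeping robots are split into $M$ classes of diameter at most $w$, and let $h\ge1$ be an integer with $2^{h+1}M\le n$. Once $a\le n$ robots are awake, counting the initial one, the others can be woken in additional time*
$$wq+D\big(\lceil q/h\rceil+1\big),\qquad\text{where } q=\lceil\log(n/a)\rceil .$$

*Proof.* Write $q$ as a sum of $\lceil q/h\rceil$ positive integers $j\le h$, and run one round for each of them. In a round with parameter $j$, give the awake robots disjoint groups, one robot at a time, for as long as this is possible. A group consists of $2^j-1$ sleeping robots from one class. Each robot with a group travels to it and wakes it by repeated doubling, in time at most $D+jw$.

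If every awake robot gets a group, the number of awake robots is multiplied by $2^j$. Otherwise fewer than $2^jM\le n/2$ robots are asleep after the round. In either case, at most $n/2$ robots are asleep after the last round. Each of them is then reached by a different awake robot in time $D$. ∎

In our cube, take the cells as classes and $h=\lfloor d\log\frac k{k-1}\rfloor-1$. The number of rounds is bounded in terms of $k$. Once $a\le n$ robots are awake, we can therefore finish in time

$$\log(n/a)+O_k(1).\tag{4}$$

### 3.3 Route-Strategy

For $0<\delta\le1/(2k)$, define
$$\zeta=\zeta(\delta)=\frac{\delta\,2^{-r}}{6r}.$$
A *$\delta$-route from $x_0$* is a sequence $x_0,x_1,\dots,x_j$ of distinct robots of $P$, with $1\le j\le r$. Its last step must have length at most $1-\delta$, and its other steps must have length at most $1+\zeta$.

For an integer $b\ge1$, a nonempty set $K\subseteq P$ is a *$(\delta,b)$-core* if the following holds. For every $x_0\in K$ and every $F\subseteq P$ with $|F|\le b$, there is a $\delta$-route from $x_0$ with $x_1,\dots,x_j\in K\setminus F$.

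Given a core $K$, the Route-Strategy runs as follows.

- The initial robot wakes one robot of $K$. Both become *free*.
- A free robot stands at the original position of some $x_0\in K$. It immediately reserves a route from $x_0$ in $K$ whose other robots are neither awake nor reserved. Simultaneous reservations are made one after another.
- It follows the route, spending exactly $1-\delta$ on the last step and exactly $1+\zeta$ on each other step.
- Every robot it wakes becomes free at once. It becomes free again itself at the end of the route.

**Lemma 10.** *If $P$ has a $(\delta,b)$-core, then $T(P)\le\log n-\frac\zeta2\log b+O_k(1)$.*

*Proof.* By (4), we may assume that $b\ge4r+4$. The definition of a core forces $b<n$. Start the clock at the first wake-up, and run the strategy until time
$$t=\tfrac12\log\frac b{4r+4}.$$
Every step takes at least $1/2$, so at most $2^{2t+2}$ robots are awake by time $t$. Each holds at most $r$ reservations. Hence at most $b$ robots are awake or reserved, and all the required routes exist.

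Put $\lambda=2^{1+\zeta}$. Consider a robot that becomes free at time $t-u$. Count this robot together with all robots woken afterwards through it, directly or indirectly, by time $t$. We claim that the count is at least $\lambda^{u-2r}$.

The claim is trivial for $u\le2r$. For $u>2r$ we use induction on $\lceil 2u\rceil$. Suppose that the robot's route has $j$ steps. It is completed within time $2r$. For each $1\le i<j$, one robot becomes free after time $i(1+\zeta)$. Two more become free after time at most $j(1+\zeta)-\delta$. The robots counted for these $j+1$ robots form disjoint sets, so it suffices to prove that

$$\sum_{i=1}^{j-1}\lambda^{-i(1+\zeta)}+2\lambda^{-j(1+\zeta)+\delta}\ge1 .$$

For $i\le r$ we have $\lambda^{-i(1+\zeta)}\ge2^{-i}(1-3\zeta r)$. Also $\lambda^\delta\ge1+\delta/2$. The left side is therefore at least

$$(1-3\zeta r)(1+2^{-j}\delta)\ge\big(1-\tfrac12 2^{-r}\delta\big)\big(1+2^{-r}\delta\big)\ge1 .$$

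This proves the claim. At time $t$, at least $\lambda^{t-2r}$ robots are awake. We cancel all reservations and finish by (4). The first trip takes time at most $k$, so

$$T(P)\le k+t+\log n-(1+\zeta)(t-2r)+O_k(1)=\log n-\zeta t+O_k(1).$$

Substituting the value of $t$ completes the proof. ∎

### 3.4 Combining the strategies

It remains to build a core from close pairs.

**Lemma 11.** *For $0<\delta\le1/(2k)$ there are $c,C>0$, depending only on $k$ and $\delta$, such that*
$$T(P)\le\log n-c\log(1+\mu(\delta))+C.$$

*Proof.* By (4), we may assume that $\mu(\delta)\ge16$.

**Step 1: choosing a scale.** Define
$$\delta_0=\delta,\qquad\zeta_i=\zeta(\delta_i),\qquad\delta_{i+1}=\frac{\zeta_i}{2k},\qquad\mu_i=\mu(\delta_i).$$
The numbers $\mu_i$ are nondecreasing and lie between 1 and $n\le\Lambda^R$. Hence some $i<2R$ satisfies $\mu_{i+1}\le\sqrt\Lambda\,\mu_i$. Fix this $i$, and put
$$b=\big\lfloor\min(\mu_0,\Lambda)^{1/4}\big\rfloor.$$

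Let $V$ be the set of grid points with no robot within distance $\zeta_i/2=k\delta_{i+1}$. By Lemma 5,
$$|V|\le2kd\sqrt\Lambda\,\mu_i.$$
For each $v\in\Gamma\setminus V$, choose a robot $\pi(v)$ within distance $\zeta_i/2$ of $v$. The map $\pi$ is injective, because $\zeta_i<1$.

**Step 2: the sites that may be cut off.** There are two cases.

*Case 1: $\mu_i\le\Lambda(k-1)^d$.* Here $|V|\le\Lambda^2(k-1)^d\le n\Lambda^{-5k}$. Take $U$ and $W$ from Lemma 8.

*Case 2: $\mu_i>\Lambda(k-1)^d$.* Let $U$ be the set of all cells, and let $W=\emptyset$.

In both cases $|U|\le2kd\,\mu_i/\sqrt\Lambda$.

**Step 3: discarding pairs.** Each cell of $U$ forms a *zone*. All other cells together form one more zone, the *outer zone*, which is empty in Case 2. A pair *meets* a zone if one of its robots is assigned to a cell of that zone.

Start with $\mu_i$ disjoint $\delta_i$-close pairs. While some zone is met by at least one and at most $b+1$ remaining pairs, discard those pairs. Each zone is treated at most once, so at most $(b+1)(|U|+1)$ pairs are discarded. For large $d$ we have $(b+1)|U|\le\mu_i/2$. Since $\mu_0\ge16$, we also have $b+1<\mu_i/2$. Thus some pairs survive, and every zone that they meet is met by at least $b+2$ of them.

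Let $K$ consist of the robots of the surviving pairs. If a surviving pair meets the outer zone, add $\pi(W)$ to $K$.

**Step 4: $K$ is a $(\delta_i,b)$-core.** Let $x\in K$, and let $F\subseteq P$ with $|F|\le b$.

Suppose first that $x$ belongs to a surviving pair and that its cell is in $U$. At least $b+2$ surviving pairs meet this cell. One of them, $\{y,z\}$, is disjoint from $F\cup\{x\}$. Let $y$ be a member assigned to the cell of $x$. Then $x,y,z$ is the required route.

Otherwise a surviving pair meets the outer zone, so we are in Case 1 and $\pi(W)\subseteq K$. If $x=\pi(v)$ for some $v\in W$, put $s=v$. If not, let $s$ be the cell of $x$. Either way $s\notin U$, and every point of $N(s)$ is within $1+\zeta_i/2$ of $x$.

At least $b+2$ surviving pairs meet the outer zone. Choose one, $\{y,z\}$, that is disjoint from $F\cup\{x\}$, where the cell $s'$ of $y$ is not in $U$. Apply Lemma 8 to $s$ and $s'$, forbidding the grid points that $\pi$ maps into $F\cup\{x,y,z\}$. There are at most $b+3\le\Lambda/2$ such points. We obtain a path $v_1,\dots,v_j$ in $W$ with $j\le r-2$. The sequence
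$$x,\ \pi(v_1),\ \dots,\ \pi(v_j),\ y,\ z$$
consists of distinct robots, and all but possibly $x$ lie in $K\setminus F$. Its last step has length at most $1-\delta_i$, and its other steps have length at most $1+\zeta_i$. It is therefore the required route.

**Step 5: the saving.** Lemma 10 gives $T(P)\le\log n-\frac12\zeta_i\log b+O_k(1)$. We have $\zeta_i\ge\zeta_{2R}$, and $\zeta_{2R}$ depends only on $k$ and $\delta$. Since $\mu_0\le\Lambda^R$, we also have $\log b\ge\frac1{4R}\log\mu_0-1$. The lemma follows. ∎

*Proof of Theorem 2.* For the upper bound, take $\delta=\sigma/k$. Lemma 5 gives $1+m/d\le2k(1+\mu(\delta))$, and Lemma 11 applies.

The lower bound is trivial if $m>n/2$. Otherwise, choose a robot within distance $\sigma$ of each of the other $n-m$ grid points. The chosen robots are pairwise at least $1-2\sigma$ apart. In any wake-up tree, deleting the root and the $m$ unchosen robots leaves at most $2m+1$ binary trees. One of them has at least $n/(4(m+1))$ nodes, and hence height at least $\log\frac n{m+1}-3$. Each of its edges has length at least $1-2\sigma$.

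Multiplying both bounds by $g$ returns us to the unit ball. ∎

## 4 Makespan for robots on the boundary of the unit $\eta$-ball

### 4.1 The counterexample

*Proof of Theorem 1.* Take $k=4$ and $\sigma=1/4$. Then $g=2/3$, $\sigma g=1/6$ and $g\log n=4d/3$. We will choose $c<1$.

Let $P$ be an instance on the boundary of the unit $\eta$-ball. Its robots satisfy $1/2<\|x\|_\infty\le1$. None of the $2^d$ grid points in $\{-1/3,1/3\}^d$ has a robot within $l_\infty$-distance $1/6$, so $m_\sigma(P)\ge2^d$. By Theorem 2 there is an absolute constant $0<c_1<1$ such that, for large $d$, the $l_\infty$-makespan of $P$ is at most $(1-c_1)4d/3$. Measuring the same tree in $\eta$ gives

$$\beta_n(\mathbb R^d,\eta)\le(1+c)(1-c_1)\frac{4d}3 .$$

The grid scaled by $1/(1+c)$ lies in the unit $\eta$-ball. By (1),

$$\gamma_n(\mathbb R^d,\eta)\ge\frac1{1+c}\cdot\frac{4d}3 .$$

Any $0<c<1$ with $(1+c)^3(1-c_1)\le1$ proves the theorem. ∎

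*Proof of Corollary 3.* Choose $k$ so that $g\le\rho/2$, and take $\sigma=1/4$. The given point lies in a grid cube of side $g$. None of the $2^d$ corners of this cube has a robot within distance $g/4$. Theorem 2 gives $T(P)\le g\log n-\Omega(d)$, whereas $\gamma_n\ge g\lfloor\log n\rfloor$ and $\log n=d\log k$. ∎

### 4.2 What remains true

*Proof of Theorem 4.* Put $\varepsilon=n^{-1/d}$. We show that $\gamma_n=O(1+\varepsilon\log n)$ and $\beta_n=\Omega(1+\varepsilon\log n)$, with absolute constants. We use two standard volume estimates, valid in every norm.

- For $t\le s$, a ball of radius $s$ is covered by at most $(3s/t)^d$ balls of radius $t$.
- The unit ball contains at least $t^{-d}$ points at pairwise distance at least $t$.

*Upper bound on $\gamma_n$.* If $\varepsilon\ge12^{-6}$, plain doubling takes time at most $1+2\log n$, which suffices. Otherwise put
$$n'=\lfloor(12\sqrt\varepsilon)^{-d}\rfloor\ge(24\sqrt\varepsilon)^{-d}.$$
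Call a set of $n'$ sleeping robots a *batch* if it lies in a ball of radius $\sqrt\varepsilon$. A batch splits into $M\le(96\sqrt\varepsilon)^{-d}$ classes, each in a ball of radius $288\varepsilon$. Since $2^{d+1}M\le n'$, Lemma 9 applies with $h=d$. One robot can thus reach and wake a batch in time
$$2+O\big(\varepsilon\log n+\sqrt\varepsilon\log(1/\varepsilon)\big)=O(1+\varepsilon\log n).$$

Any set of at least $n/2$ sleeping robots contains a batch, because $n'(3/\sqrt\varepsilon)^d\le n/2$. We assign disjoint batches to the awake robots in rounds, as in Lemma 9. Each round either leaves fewer than $n/2$ robots asleep or multiplies the number of awake robots by $n'+1\ge n^{1/3}$. Three rounds and a final step of length 2 wake everyone.

*Lower bound on $\beta_n$.* Clearly $\beta_n\ge1$. This suffices when $d=1$. It also suffices when $\varepsilon<2^{-d}$, since then $\varepsilon\log n\le\varepsilon\log^2(1/\varepsilon)=O(1)$.

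In the remaining case put $t=\varepsilon/20$, and take $20^dn$ points of the unit ball at pairwise distance at least $t$. Split the ball into $\lceil4/t\rceil\le81\cdot2^d\le20^d$ concentric shells of width at most $t/4$. One shell contains $n$ of the points. Move them radially to the outer sphere of that shell, and dilate this sphere to radius 1. The resulting points are pairwise at least $t/2$ apart. The first trip has length 1, so the argument for (1) gives $\beta_n\ge1+\frac\varepsilon{40}\lfloor\log n\rfloor$.

*One more dimension.* Map $x$ to $(x,(1-\|x\|_p^p)^{1/p})$ if $p<\infty$, and to $(x,1)$ if $p=\infty$. This sends the unit $l_p$-ball of $\mathbb R^d$ into the boundary of the unit $l_p$-ball of $\mathbb R^{d+1}$. It decreases neither the distances between robots nor their distances to the origin. Hence it does not decrease the makespan. ∎
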